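# GLOBAL UNIVERSALITY OF LEVEL CORRELATIONS FOR ALMOST EVERYWHERE POSITIVE WEIGHTS: RAKHMANOV'S THEOREM FOR β ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\beta$-ensembles on an interval whose weight is only assumed to be positive almost everywhere, with an arbitrary singular part. For $0<\beta\le2$ we prove that $C^1$ linear statistics are asymptotically Gaussian and that the smoothed two-level correlator has the Brézin–Zee form. The same holds for even Freud and Erdős weights of the Levin–Lubinsky class, multiplied by any bounded periodic function that is positive almost everywhere. For $\beta\le2$ and an arbitrary compactly supported measure, the limiting distribution of one added level is reflectionless wherever the weight is positive. The range of $\beta$ is sharp: for each $\beta>2$, universality fails for some continuous, almost everywhere positive weight.

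---

The eigenvalues of an invariant random matrix behave like charges on a line, with joint law

$$d\mathbb P_n=\frac1{n!\,Z_n(\mu)}\,|\Delta(x)|^\beta\prod_{i=1}^n d\mu(x_i),\qquad \Delta(x)=\prod_{i<j}(x_i-x_j).\tag1$$

The values $\beta=1,2,4$ describe the three symmetry classes, and a confinement potential enters through $d\mu=e^{-\beta V}dx$. Write $X(f)=\sum f(x_i)$. Let $\rho_n$ be the mean density of levels, a measure of mass $n$. Define the connected correlator $\nu_c$ by $\operatorname{Cov}(X(f),X(g))=\iint f(x)g(y)\,d\nu_c$. Global universality says that, when the levels fill a single band $[-1,1]$,

$$(x-y)^2\,d\nu_c\ \longrightarrow\ -\frac1{\beta\pi^2}\,\frac{1-xy}{\sqrt{1-x^2}\sqrt{1-y^2}}\,dx\,dy\quad\text{on }[-1,1]^2 .\tag2$$

In terms of Chebyshev expansions $f=\sum f_kT_k$, the limiting covariance is

$$\mathcal C(f,g)=\frac1{2\beta}\sum_{k\ge1}k f_kg_k .$$

Formula (2) was found in [1], and Beenakker [2] explained it for all $\beta$ by electrostatic screening. Freilikher, Kanzieper and Yurkevich [3] asked how large the class of admissible weights is. For $\beta=2$ they derived (2) for Freud and Erdős potentials from Szegő-type asymptotics of orthogonal polynomials. Breuer and Duits [4, Theorem 2.6] later showed that at $\beta=2$, on an interval, it suffices that the weight be positive almost everywhere. Their proof rests on the theorem of Rakhmanov and Denisov [5], which Remling [6] traced to a reflectionless property.

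These methods need the determinantal structure. For other $\beta$, Johansson [7] treated polynomial potentials. Later work covers potentials with several derivatives [8] and the potentials $|x|^p$, $p\ge2$ [9]. For $\beta\le2$, rough test functions have been treated for the Gaussian and circular weights [10]. We know of no result for $\beta\ne2$ that covers general measurable weights with nonintegrable logarithm.

Here we determine the values of $\beta$ for which positivity almost everywhere is enough. Let $\mu=w\,dx+\mu_{\rm sing}$ be a finite measure with compact support. We say that $\mu$ is in the *Rakhmanov class* if $w>0$ almost everywhere on $[-1,1]$ and every point of the support outside $[-1,1]$ is isolated. For example, $\log w$ may fail to be integrable on every interval, and $\mu$ may have a dense set of atoms.

**Theorem 1.** *Let $0<\beta\le2$ and let $\mu$ be in the Rakhmanov class. Then for every real $f\in C^1(\mathbb R)$,*

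$$\log\mathbb E\,e^{X(f)-\mathbb EX(f)}\longrightarrow\tfrac12\,\mathcal C(f,f).\tag3$$

*Moreover, (2) holds weakly, and $\rho_n-\rho_{n-1}\to dx/(\pi\sqrt{1-x^2})$ weakly.*

For $\beta=2$ we have $\rho_n-\rho_{n-1}=p_{n-1}^2\,d\mu$, with $p_n$ the orthonormal polynomials. The last assertion is then the weak form of Rakhmanov's theorem.

On the whole line we consider even potentials of the class $\mathcal F(C^2)$ of Levin and Lubinsky [11]. This means that $V(0)=0$, $V'$ is continuous, and away from the origin $V''>0$ and $VV''\le CV'^2$. In addition, $T=xV'/V$ satisfies $\inf T>1$ and $T(x)\le CT(y)$ for $0<x<y$. For $\alpha>1$ the class contains the Freud potentials $|x|^\alpha$ and the Erdős potentials $\exp_k(|x|^\alpha)-\exp_k(0)$, where $\exp_k$ is the iterated exponential. The band edge $a_n$ is defined by

$$n=\frac2\pi\int_0^1\frac{a_nt\,V'(a_nt)}{\sqrt{1-t^2}}\,dt .\tag4$$

**Theorem 2.** *Let $0<\beta\le2$, let $V$ be as above, and let $h$ be bounded, measurable, periodic and positive almost everywhere. Take $d\mu=he^{-\beta V}dx$ and divide the levels by $a_n$. For bounded real $f\in C^1(\mathbb R)$, the variable $X(f)-\mathbb EX(f)$ converges in law to $N(0,\mathcal C(f,f))$. Also, (2) holds against continuous functions of compact support.*

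Both theorems come from a local statement. For a fixed measure it is the following analogue of Remling's theorem.

**Theorem 3.** *Let $0<\beta\le2$ and let $\mu$ be any finite measure with compact infinite support. Every weak limit point $\omega$ of $\rho_n-\rho_{n-1}$ is a probability measure, and*

$$\operatorname{Re}\int\frac{d\omega(t)}{t-x-i0}=0\quad\text{for almost every $x$ with }w(x)>0 .$$

**Theorem 4.** *For each $\beta>2$ there are a continuous weight on $[-1,1]$, positive almost everywhere, and a polynomial $f$ such that $\liminf\operatorname{Var}X(f)<\mathcal C(f,f)$. In particular (2), (3) and convergence to $N(0,\mathcal C(f,f))$ all fail.*

The proof of Theorems 1–3 follows the screening picture. We fix one charge outside the spectrum and study the cloud of missing levels that it creates. For $\beta\le2$ this cloud is a positive measure. We show that the weight can be flattened on most intervals of microscopic length without changing the cloud. On a flat interval the electric field must vanish, and this determines the cloud. Until the proof of Theorem 4 we assume $\beta\le2$.

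Positivity comes from a property of the partition function. Call a real polynomial *stable* if it vanishes identically or has no zero with all variables in the upper half-plane $\mathbb C_+$. The next lemma is standard for $\beta=2$ [12], and related results on the real line are in [13]. We use it as a tool and claim no priority for it. Its proof borrows the coated discs of Hashin and Shtrikman [14].

**Lemma 1.** *If $\nu_1,\dots,\nu_k$ are finite positive measures with compact support in $\mathbb C$, then $Z_n(\sum t_j\nu_j)$ is stable in $t$.*

*Proof.* Stability survives positive rescaling and identification of variables, real specialization, extraction of a coefficient, and limits [12]. So it suffices to treat $\sum|\Delta(I)|^\beta\prod_{x\in I}t_x$, summed over the $n$-element subsets $I$ of a finite set $S\subset\mathbb C$. For $\beta=2$ and any measures, $Z_n$ is the determinant of a linear combination of positive semidefinite moment matrices, hence stable. We lower the exponent by filling the plane with small conductors.

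Put $\mathcal E(\sigma,\sigma')=-\iint\log|x-y|\,d\sigma\,d\sigma'$ and $\mathcal E(\sigma)=\mathcal E(\sigma,\sigma)$. Fix a small $\eta$. For $q\in\mathbb R^S$, let $\nu_q$ spread the charge $q_x$ uniformly on the circle of radius $\eta$ about $x$. If $q$ is the indicator of $I$, then $|\Delta(I)|^2=\eta^{-n}e^{-\mathcal E(\nu_q)}$.

Take disjoint closed discs $D_1,\dots,D_M$ with centres $c_k$, away from the $\eta$-discs. Consider the $\beta=2$ polynomial with $n+MN$ particles, for the point masses on $S$ and arc length on the circles $\partial D_k$. Multiply the weight at $y$ by $|y-c_k|^{-2N}$ for each disc not containing $y$, and extract the terms with $N$ particles on every circle. The result is stable. Its coefficient at $I$ is proportional to

$$e^{-\mathcal E(\nu_q)}\ \mathbb E\exp\Big(-2\sum_k\mathcal E(\nu_q,\sigma_k)-\sum_{k\ne l}\mathcal E(\sigma_k,\sigma_l)\Big),\tag5$$

where the $\sigma_k$ are the centred counting measures of independent circular unitary ensembles on the circles.

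By the strong Szegő theorem, as $N\to\infty$ the Fourier coefficients of $\sigma_k$ become Gaussian with weight $e^{-\mathcal E(\sigma_k)}$. Their real Laplace transforms never exceed the Gaussian ones [15]. The quadratic form in the exponent of (5) equals $\sum\mathcal E(\sigma_k)-\mathcal E(\sum\sigma_k)$. Relative to $\sum\mathcal E(\sigma_k)$ it is of trace class, with all eigenvalues below $1$. Dropping its negative part and linearizing its positive part by a Gaussian integral bounds the exponential in $L^p$ for some $p>1$.

We may therefore pass to the Gaussian limit. Up to a constant, (5) becomes $e^{-Q(q)}$, where $Q(q)=\inf\mathcal E(\nu_q+\sum\sigma_k)$ over neutral charges $\sigma_k$ on $\partial D_k$.

Now let $\sum q_x=0$, let $U$ be the potential of $\nu_q$, and put $\mathcal D(v)=\frac1{2\pi}\int|\nabla v|^2$. Then $\mathcal E(\nu_q)=\mathcal D(U)$. By orthogonal projection,

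$$Q(q)=\sup\{2\mathcal D(U,v)-\mathcal D(v):\ v\text{ is constant on each }\partial D_k\}.$$

By Vitali's theorem, choose finitely many small disjoint discs $B_k$ outside the $\eta$-discs that carry nearly all the energy of $U$ there, for all $q$ in a basis. Let $D_k$ be concentric with $B_k$, with ratio of radii $r$ given by $(1+r^2)/(1-r^2)=2/\beta$. On $B_k$ the constraint multiplies the least energy of the $j$-th boundary harmonic by $(1+r^{2j})/(1-r^{2j})\in[1,2/\beta]$. The contribution of $B_k$ to $\mathcal D(U,v)$ depends only on the boundary values of $v$.

Taking $v=\beta U/2$ outside the $B_k$ gives a lower bound for $Q$. Optimizing each harmonic separately gives an upper bound:

$$0\le Q(q)-\tfrac\beta2\mathcal D(U)\le\sum_k\mathcal D_{B_k}(U-U_k)+\mathcal D_{\mathbb C\setminus\bigcup B_k}(U).$$

Here $U_k$ is the linear Taylor part of $U$ at $c_k$. The sum tends to zero with the radii, because $\nabla U_k$ is the mean of $\nabla U\in L^2$ over $B_k$. The last term can be made $O(\eta^2)$, because $\nabla U$ is bounded inside the $\eta$-discs.

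Thus $Q(q)-\frac\beta2\mathcal E(\nu_q)$ can be made arbitrarily small as a form on vectors of sum zero. On indicators of $n$-element sets it is then close to an affine function of $q$, which we remove by rescaling the $t_x$. Taking the limit proves the lemma. ∎

From now on $n\ge3$, and $\nu$ is a finite measure with infinite support in a fixed interval $[-R,R]$. Its correlation functions make sense at complex points:

$$K(\zeta_1,\dots,\zeta_k)=|\Delta(\zeta)|^\beta\,Z_{n-k}\Big(\prod_j|\zeta_j-\cdot|^\beta\,\nu\Big)\Big/Z_n(\nu).$$

We write $K_n(\zeta;\nu)$ when needed. The density of levels is $\rho=K\nu$. Put

$$u(\zeta,\zeta')=1-\frac{K(\zeta,\zeta')}{K(\zeta)K(\zeta')},\qquad d\omega_\zeta(x)=u(\zeta,x)\,d\rho(x).$$

With one level fixed at $\zeta$, the other $n-1$ have density $\rho-\omega_\zeta$. So the *cloud* $\omega_\zeta$ has mass one.

Fix a real $z\ge R+1$. Write $\omega=\omega_z$, $H(x)=u(z,x)K(x)$ and $\lambda(\nu)=1/K(z)$. For $\beta=2$, $\lambda$ is the Christoffel function. Direct differentiation shows that the derivative of $\log\lambda$ in a direction $\dot\nu$ is $\int H\,d\dot\nu$. Let $\operatorname{Var}^z$ denote variance with one level fixed at $z$.

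**Lemma 2.** *(a) We have $0\le u\le1$. For three points, with $u_{ij}=u(\zeta_i,\zeta_j)$,*

$$\frac{K(\zeta_1,\zeta_2,\zeta_3)}{K(\zeta_1)K(\zeta_2)K(\zeta_3)}=1-u_{12}-u_{13}-u_{23}+2\theta,\qquad\theta^2\le u_{12}u_{13}u_{23}.\tag6$$

*Also, $K_n(\zeta;\nu)$ is decreasing in $\nu$ and increasing in $n$.*

*(b) For bounded real $f$,*

$$-\log\int e^{-f}d\omega\ \le\ \log\frac{\lambda(e^f\nu)}{\lambda(\nu)}\ \le\ \log\int e^fd\omega,\tag7$$

$$\operatorname{Var}X(f)\le2\int f^2d\rho,\qquad|\operatorname{Var}X(f)-\operatorname{Var}^zX(f)|\le\int f^2d\omega.\tag8$$

*(c) $\operatorname{Var}X(f)\le C\operatorname{Lip}(f)^2$, with $C$ depending only on $R$ and $\beta$.*

*Proof.* (a) The polynomial $p(t)=Z_n(\nu+\sum_{j\le3}t_j\delta_{\zeta_j}/K(\zeta_j))/Z_n(\nu)$ is stable and multi-affine. By Brändén's criterion [16], $\partial_1p\,\partial_2p-p\,\partial_1\partial_2p\ge0$ on $\mathbb R^3$. Dividing by $(1+t_3)^2$ and putting $\tau=t_3/(1+t_3)$ gives

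$$u_{12}-2\theta\tau+u_{13}u_{23}\tau^2\ge0\qquad(\tau\in\mathbb R).$$

This yields $u\ge0$ and (6). The derivative of $\log K(\zeta)$ in the direction $\delta_x$ is $-u(\zeta,x)K(x)\le0$. Letting $z\to\infty$ in $u(z,\zeta)\ge0$ gives $K_{n-1}\le K_n$.

(b) It suffices to prove (7) for simple $f$. Let $\nu_j$ be the restrictions of $\nu$ to its level sets. The rational function $F(t)=\lambda(\sum t_j\nu_j)$ is homogeneous of degree one. By Lemma 1, with $\delta_z$ as an extra measure, $\operatorname{Im}F\ge0$ when all $t_j\in\mathbb C_+$.

For positive vectors $t,v$, the function $\tau\mapsto F(t+\tau v)$ therefore maps $\mathbb C_+$ to its closure and has only negative poles. So its second derivative at $0$ is nonpositive. By homogeneity, adding a multiple of $t$ to $v$ does not change this derivative. Hence $F$ is concave on the positive orthant. The same argument applies to $1/F(1/t)$. The two tangent-plane bounds at $t=(1,\dots,1)$ are (7).

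Expanding (7) to second order gives the second bound in (8). The first follows from $\int u(x,y)\,d\rho(y)=1$ and

$$\operatorname{Var}X(f)=\tfrac12\iint(f(x)-f(y))^2\,u(x,y)\,d\rho(x)\,d\rho(y).\tag9$$

(c) Take $z=R+1$ and $d(x)=\beta\log\frac{z-x}{z+x}$. The ensembles for $e^d\nu$ and $\nu$ arise from one ensemble of $n+1$ levels by fixing a level at $z$ or at $-z$. Their densities thus differ by a difference of two probability measures, so their means of $X(d)$ differ by at most $\operatorname{osc}d$. By convexity, $\log\mathbb Ee^{X(d)-\mathbb EX(d)}\le\operatorname{osc}d$, and likewise for $-d$. Hence $\operatorname{Var}X(d)\le C$. Since $|d(x)-d(y)|\ge c|x-y|$, formula (9) finishes the proof. ∎

Introduce the Stieltjes transforms

$$s(\zeta)=\int\frac{d\rho(t)}{t-\zeta},\qquad g(\zeta)=\int\frac{d\omega(t)}{t-\zeta},\qquad G(\zeta)=\int\frac{(z-t)\,d\omega(t)}{t-\zeta}.$$

All three map $\mathbb C_+$ to itself. The field of the cloud together with the fixed charge is $\gamma=g-(z-\zeta)^{-1}=G/(z-\zeta)$.

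Call $x\in[-R,R]$ an *$A$-regular* point for $\nu$ if

$$|g|+|G|^{-1}+|s|/n\le A\quad\text{at }x+iy\text{ for all }0<y\le1 .$$

The other points form a set of measure at most $C/A$, uniformly in $n$ and $\nu$. This is the weak-type inequality for the maximal Cauchy transform. It applies to $-1/G$ as well, since that function is a linear function with bounded coefficients plus the transform of a measure of bounded mass.

The next estimate controls $H$ throughout a microscopic interval, including the places where the weight vanishes or is singular.

**Lemma 3.** *Suppose $x_0$ is $A$-regular and $\nu$ has a finite derivative $\nu'(x_0)$. Then*

$$H(x)\,\nu'(x_0)\le C(A,L)\qquad\text{for all }x\in[-R,R]\text{ with }|x-x_0|\le2L/n .$$

*Proof.* Let $\zeta=x+iy$ and $u=u(z,\zeta)$. Differentiating the definitions in $\zeta$, and using (6) at the points $z,\zeta,t$, gives

$$\nabla\log K=\beta\int\nabla\log|\zeta-t|\,d(\rho-\omega_\zeta),$$

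$$\nabla u=-\beta(1-u)\nabla\log|\zeta-z|+\beta\int\nabla\log|\zeta-t|\,d\kappa,\qquad\kappa=\omega+u\,\omega_\zeta-2\theta\rho .$$

By (6), $|\theta|\,d\rho\le(u\,d\omega\,d\omega_\zeta)^{1/2}$. Hence $0\le\kappa\le2\omega+2u\,\omega_\zeta$. Since also $0\le\omega_\zeta\le\rho$,

$$0\le\partial_y\log K\le\beta\operatorname{Im}s,\qquad-\beta y\le\partial_yu\le2\beta(\operatorname{Im}g+u\operatorname{Im}s).\tag{10}$$

At height $y=1/n$, the Cauchy–Schwarz inequality gives $\int|\theta|\,|\zeta-t|^{-1}d\rho\le(nu\operatorname{Im}g)^{1/2}$. At that height, therefore,

$$|\partial_x\log K|\le\beta(|s|+n),\qquad|\partial_xu|\le\beta(1+2|g|+2nu).\tag{11}$$

Go up from $x_0$ to $x_0+i/n$, across to $x+i/n$, and down to $x$. On the first segment $|g|$ and $|s|/n$ are at most $A$. On the second they are at most $C(L)A$, by the Schwarz–Pick lemma. Apply Gronwall's inequality on these two segments, and the lower bounds in (10) on the third. We obtain

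$$K(x)\le CK(x_0),\qquad u(z,x)\le C\big(u(z,x_0)+1/n\big).$$

So $H(x)\le C(H(x_0)+K(x_0)/n)$. The functions $H$ and $K$ are continuous, so Fatou's theorem gives $\pi H(x_0)\nu'(x_0)\le A$ and $\pi K(x_0)\nu'(x_0)\le An$. ∎

We turn to intervals on which the weight is exactly exponential. Below, $\arg G\in[0,\pi]$ denotes the boundary value on the real line. If functions mapping $\mathbb C_+$ to itself converge locally uniformly to a nonzero limit, their arguments converge weak-$*$ in $L^\infty(\mathbb R)$, because the Poisson integrals of the arguments converge.

**Lemma 4.** *Given $A,a,\delta>0$, there is $L$ such that the following holds for $n\ge L^2$. Let $I$ be an interval of length $2L/n$, inside which $d\nu=ce^{-nbx}dx$ with $c>0$ and $|b|\le a$. Let $\Gamma\subset I$ be a measurable set of $A$-regular points at which $\rho$ has density at least $n/(2a)$. Then*

$$\Big|\int_I\big(\arg G-\tfrac\pi2\big)\,dx\Big|\le\delta|I|+\tfrac\pi2|I\setminus\Gamma|.\tag{12}$$

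*Proof.* For smooth $\psi$ supported inside $I$, the change of variables $x\mapsto x+t\psi(x)$ gives the loop equation

$$\mathbb E\Big[\frac\beta2\sum_{i\ne j}\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}+X(\psi')-nbX(\psi)\Big]=0 .$$

Put $S(\zeta)=\sum(x_i-\zeta)^{-1}$. The equation says that $\mathbb E[\frac\beta2S^2+(1-\frac\beta2)S'+nbS]$ has no jump across the interior of $I$, in the sense of distributions. The same holds with one level fixed at $z$ and included in $S$, in which case the mean of $S$ is $s-\gamma$. Taking the first function and the difference of the two, we find that

$$\tfrac\beta2s^2+nbs+e_0\qquad\text{and}\qquad(\beta s+nb)\gamma+e_1\tag{13}$$

have no jump. By (8), for $y=\operatorname{Im}\zeta>0$,

$$|e_0|\le C\operatorname{Im}s/y,\qquad|e_1|\le C(1+|\gamma|^2+\operatorname{Im}g/y).$$

Suppose (12) fails along a sequence with $L\to\infty$. Then $\Gamma$ is nonempty. Rescale $I$ to $(-1,1)$, with new variable $\xi$. Regularity bounds $s/n$, $g$ and $G$ by $C/\operatorname{Im}\xi$ on bounded sets, and keeps $G$ from tending to zero. Along a subsequence $s/n\to\hat s$, $G\to\hat G\not\equiv0$, $b$ converges, and $1_\Gamma\to\chi$ weak-$*$. The factor $z-\zeta$ tends to a positive constant.

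Divide the functions (13) by $n^2$ and $n$ respectively. The error terms are then $O(L^{-1}(\operatorname{Im}\xi)^{-2})$ on bounded sets. The uniform polynomial bounds let the boundary distributions pass to the limit. Thus $\frac\beta2\hat s^2+b\hat s$ and $(\beta\hat s+b)\hat G$ extend analytically across $(-1,1)$ and are real there.

The measure representing $\hat s$ dominates $\chi\,dx/(2a)$, so $\operatorname{Im}\hat s>0$ almost everywhere on $\{\chi>0\}$. There the first condition gives $\beta\operatorname{Re}\hat s+b=0$, and the second then gives $\operatorname{Re}\hat G=0$. Since $\hat G\neq0$ almost everywhere,

$$\Big|\int_{-1}^1\big(\arg\hat G-\tfrac\pi2\big)\Big|\le\tfrac\pi2\,|\{\chi=0\}|\le\tfrac\pi2\int_{-1}^1(1-\chi).$$

This contradicts the failure of (12). ∎

To treat fixed and rescaled weights together, let $\mu_n$ be finite measures with infinite support in $[-R,R]$. Let $w_n$ be the densities of their absolutely continuous parts. We call the sequence *flat on* a Borel set $E$ if, for every $\delta>0$ and all large $n$, there are:

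- a constant $a$ independent of $n$;
- sets $E_n\subset E$ with $|E\setminus E_n|\le\delta$;
- functions $b_n$ on $E_n$ with $|b_n|\le a$;
- finite measures $\mu_n^*\ge\mu_n$ on $[-R,R]$.

With $dm_{n,x}(t)=w_n(x)e^{-nb_n(x)(t-x)}dt$, they must satisfy two conditions.

**(F1)** For each fixed $L$, uniformly in $x\in E_n$, the total variation of $\mu_n-m_{n,x}$ on $[x-L/n,x+L/n]$ is $o(w_n(x)/n)$. Also $m_{n,x}\le\mu_n^*$ on this interval for large $n$.

**(F2)** $w_n(x)\,K_n(x;\mu_n^*)\ge n/a$ on $E_n$.

Flatness survives multiplication by a fixed positive continuous function. By Lemma 2(a), it also survives using $n+1$ levels with the measure $\mu_n$.

**Proposition 1.** *Suppose $(\mu_n)$ is flat on $E$, and the clouds of $z$ converge to $\omega$ along a subsequence. Then the function $G$ of $\omega$ satisfies $\arg G=\pi/2$ almost everywhere on $E$.*

*Proof.* Fix $\delta$, and with it $a$ and $E_n$. Let $f_0=0$ and $f_j(x)=x^j$ for $1\le j\le1/\delta$. Choose $t>0$ with $t\|f_j\|_\infty^2\le\delta$ for all these $j$. By (7) and Hoeffding's lemma, for every $\nu$,

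$$\Big|\log\frac{\lambda(e^{tf_j}\nu)}{\lambda(\nu)}-t\int f_j\,d\omega_z\Big|\le\frac{t\delta}2 .\tag{14}$$

Call a point *good* for $\nu$ if it is $A$-regular for all the measures $e^{tf_j}\nu$. Choose $A$ so that, whatever $\nu$ is, the points of $[-R,R]$ that are not good have measure at most $\delta$. Take $L$ from Lemma 4.

Partition the line into cells of length $2L/n$. For each cell $I$ meeting $E_n$, choose $x_I\in I\cap E_n$ and let $m_I$ be the restriction of $m_{n,x_I}$ to $I$. For parameters $\tau_I\in[0,1]$ put

$$\nu_\tau=\mu_n+\sum_I\tau_I\,(m_I-\mu_n|_I).$$

Call such a cell *free* for $\nu_\tau$ if at least half of it is good. The cells that are not free have total length at most $2\delta$.

By (F1), the density of $\nu_\tau$ is at least $\frac12e^{-2aL}w_n(x_I)$ on all but a fraction $o(1)$ of $I$. A free cell therefore contains a good point with this property. Lemma 3 gives $H\le C/w_n(x_I)$ on that cell, for each measure $e^{tf_j}\nu_\tau$. Using (F1) again,

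$$\frac{\partial}{\partial\tau_I}\log\lambda(e^{tf_j}\nu_\tau)=o(1/n)\quad\text{whenever $I$ is free,}\tag{15}$$

uniformly in $I$, $j$ and $\tau$.

Which cells are free depends on $\tau$, so we flatten gradually. Start from $\tau=0$ and make $2M$ steps. At each step increase by $1/M$ every $\tau_I<1$ whose cell is currently free. There are $O(n)$ cells, and $\log\lambda$ is smooth on the parameter cube. Choosing $M$ large for each $n$, we see from (15) that every $\log\lambda(e^{tf_j}\nu_\tau)$ changes by $o(1)$ in total.

Call the final measure $\tilde\mu_n$. By (14), the moments of the clouds of $\tilde\mu_n$ and $\mu_n$ agree within $\delta+o(1)$, up to order $1/\delta$. A cell that ends with $\tau_I<1$ failed to be free in more than half of the steps. Such cells therefore have total length at most $4\delta$. On the remaining, finished, cells $\tilde\mu_n$ is exactly exponential.

Since $\tilde\mu_n\le\mu_n^*$, Lemma 2(a) gives $K_n(x;\tilde\mu_n)\ge K_n(x;\mu_n^*)$. By (F1), the density of $\tilde\mu_n$ is at least $w_n/2$ on all of $E_n$ except a set of measure $o(1)$. At these points its density of levels is at least $n/(2a)$, by (F2). Let $\Gamma$ consist of those among them that are good and lie in finished cells. Then $|E\setminus\Gamma|\le6\delta+o(1)$.

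Lemma 4 applies on finished cells, and (12) is trivial on all other cells. Summing, we get for every interval $J\subset[-R,R]$

$$\Big|\int_J\big(\arg\tilde G_n-\tfrac\pi2\big)\Big|\le\tfrac\pi2|J\setminus E|+C\delta+o(1),$$

where $\tilde G_n$ belongs to $\tilde\mu_n$ and $C$ depends only on $R$. Let $n\to\infty$ along a further subsequence, and then $\delta\to0$. The limiting clouds converge to $\omega$, since their moments do. Hence $|\int_J(\arg G-\pi/2)|\le\frac\pi2|J\setminus E|$. Lebesgue's differentiation theorem completes the proof. ∎

Once the cloud is known, the fluctuations follow. Let

$$d\varpi_z(x)=\frac{\sqrt{z^2-1}\;dx}{\pi(z-x)\sqrt{1-x^2}}$$

be the harmonic measure of $[-1,1]$ seen from $z$.

**Proposition 2.** *Let $(\mu_n)$ be flat on $[-1,1]$. Suppose that for every continuous $\varphi$ and every $z\ge R+1$, all limit points of the clouds of $e^\varphi\mu_n$, with $n+1$ levels, are supported in $[-1,1]$. Then (2) and (3) hold for $\mu_n$ with $n$ levels.*

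*Proof.* For such a limit point, $\arg G$ equals $0$ to the left of $-1$ and $\pi$ to the right of $1$. It equals $\pi/2$ in between, by Proposition 1. The argument determines $G$ up to a positive factor, so $G=-c/\sqrt{\zeta^2-1}$ and the limit is $\varpi_z$. Integrating the derivative of $\log\lambda(e^{t\varphi}\mu_n)$ over $0\le t\le1$ gives

$$\frac{K_{n+1}(z;\mu_n)}{K_{n+1}(z;e^\varphi\mu_n)}\longrightarrow\exp\int\varphi\,d\varpi_z .\tag{16}$$

Put $l_z(x)=\beta\log(z-x)$ and $q=z-\sqrt{z^2-1}$. Then $l_z={\rm const}-2\beta\sum q^kT_k/k$ and $\int T_k\,d\varpi_z=q^k$. So for $d=l_z-l_{z'}$,

$$\mathcal C(\varphi,d)=\int\varphi\,d\varpi_{z'}-\int\varphi\,d\varpi_z .$$

Let $\Lambda_n(f)$ be the left side of (3). Divide (16) at $z$ by (16) at $z'$, which cancels $Z_{n+1}$. Use the result for $\varphi=f-l_{z'}$ and for $\varphi=-l_{z'}$. This yields

$$\Lambda_n(f+d)-\Lambda_n(f)-\Lambda_n(d)\longrightarrow\mathcal C(f,d).$$

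The functions $\Lambda_n$ are convex, and Lemma 2(c) gives $0\le\Lambda_n(f)\le C\operatorname{Lip}(f)^2$. They are thus locally equi-Lipschitz on the separable space $C^1[-R,R]$. For any subsequential limit $\Lambda$, put $D(f)=\Lambda(f)-\frac12\mathcal C(f,f)$. Then $D$ is continuous, $|D(f)|\le C\|f\|_{C^1}^2$, and $D(f+d)=D(f)+D(d)$.

The quantity $D(l_z-l_{z'})$ is additive under subdivision of $[z,z']$ and is $O(|z-z'|^2)$. So it vanishes, and $D$ is invariant under translation by the closed group generated by the functions $d$. This group contains $c/(z-x)=\lim_N N(l_{z+c/(\beta N)}-l_z)$ for every real $c$ and every $z>R+1$. These functions span a dense subspace of $C^1[-R,R]$. Hence $D\equiv0$, which is (3).

Covariances now converge too. By (9), the positive measures $-(x-y)^2d\nu_c$ have bounded mass, and their integrals against products of two divided differences of polynomials converge to the values given by (2). Such products span the symmetric polynomials in $x,y$. This proves (2). ∎

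The right side of (16) is the squared modulus of the Szegő function of $e^\varphi$. Thus the link between that function and electrostatics, noticed in [3] for $\beta=2$, persists for every $\beta\le2$.

It remains to check the hypotheses. For (F2) we use fast decreasing polynomials, as in [17], together with the following inequality. If $\deg(q_1q_2)<n$ and $q_1(x)=q_2(x)=1$, then

$$K_n(x;\nu)\int|q_1|^\beta d\nu\ \ge\ \Big(\int|q_2|\,d\rho\Big)^{-\beta}.\tag{17}$$

To see this, let $\ell_i$ be the Lagrange basis polynomials at the levels, and put $Y=\sum|\ell_i(x)q_1(x_i)|^\beta$. The factor $|\ell_i(x)|^\beta$ replaces $x_i$ by $x$ in $|\Delta|^\beta$, so $\mathbb EY$ is at most the left side of (17). Interpolation gives $1=\sum\ell_i(x)q_1(x_i)q_2(x_i)\le Y^{1/\beta}X(|q_2|)$. Jensen's inequality now proves (17).

For fixed $\epsilon>0$ and $k$, each $x\in[-R,R]$ admits a polynomial $j_x$ of degree at most $\epsilon n$ with

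$$j_x(x)=1,\qquad|j_x(t)|\le C(1+n|t-x|)^{-k}\quad\text{on }[-R,R].$$

One takes a normalized $k$-th power of $T_{2l+1}(v)/v$ at $v=(t-x)/2R$, with $l$ proportional to $n$. We fix $k\ge\max(2,2/\beta)$. By the Hardy–Littlewood maximal inequality, $\int|j_x|\,d\rho\le C/\delta$ for $x$ outside a set of measure $\delta$.

*Proof of Theorem 3.* Choose $R$ so that the support lies in $[-R+1,R-1]$. We show that the constant sequence $\mu$ is flat on $E=\{w>0\}$. By the theorems of Lebesgue and Egorov, (F1) holds with $b_n=0$ on a set of almost full measure in $E$. We may assume $1/a_0\le w\le a_0$ on this set, and take $\mu^*=\mu+a_0\,dx$ on $[-R,R]$.

Apply (17) to $\mu^*$ with $q_1=q_2=j_x$. The maximal inequality gives $\int|j_x|^\beta d\mu^*\le C/(\delta n)$ outside a set of measure $\delta$. So (F2) holds, and Proposition 1 applies for every $z\ge R+1$.

By Lemma 2(a), $\rho_n-\rho_{n-1}$ is a probability measure. It differs from $\omega_z$ by the change in $\rho_{n-1}$ caused by multiplying the weight by $e^{l_z}$. By Lemma 2(c), this change is $O(\operatorname{Lip}(f)/z)$ on a test function $f$, uniformly in $n$. Along a diagonal subsequence, the limiting functions $G/z$ therefore converge, as $z\to\infty$, to the Stieltjes transform of $\omega$. Its argument is thus $\pi/2$ almost everywhere on $E$. ∎

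*Proof of Theorem 1.* Flatness has just been checked. Let $x_*$ be an isolated atom, and let $\mu^0$ be $\mu$ with that atom removed. The odds that $x_*$ is occupied equal $\mu(\{x_*\})K_n(x_*;\mu^0)$. They grow exponentially, by (17) with $q_2=1$ and

$$q_1(t)=\big(1-(t-x_*)^2/4R^2\big)^{\lfloor(n-1)/2\rfloor}.$$

The same is true for $e^\varphi\mu$ and $e^{\varphi+l_z}\mu$, so the mass of each cloud at $x_*$ tends to zero. Only finitely many atoms lie outside any neighbourhood of $[-1,1]$. Hence Proposition 2 applies. Letting $z\to\infty$ in $\omega_z\to\varpi_z$, as above, gives the last assertion. ∎

*Proof of Theorem 2.* Put $V_n(x)=V(a_nx)/n$, so that the rescaled weight is $w_n(x)=h(a_nx)e^{-\beta nV_n(x)}$. Convexity and (4) show that $n/a_n$ increases to infinity, that $V_n'(1)\ge\pi/2$, and that $V_n'$ is uniformly bounded on compact subsets of $(-1,1)$. We use two facts from [11].

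First, the equilibrium measure of $V_n$ has support $[-1,1]$ and density at most $C/\sqrt{1-x^2}$. Its potentials $U_n(\zeta)=\int\log|\zeta-t|\,d\sigma_n(t)+c_n$, normalized to equal $V_n$ on $[-1,1]$, are therefore equicontinuous. Every polynomial $P$ of degree at most $n$ satisfies $|P|\le M_Pe^{nU_n}$ on $\mathbb C$, where $M_P=\max_{[-1,1]}|P|e^{-nV_n}$.

Second, the $m$-th Christoffel function of $e^{-2V}$ is at most $C_\eta(a_m/m)e^{-2V(x)}$ for $|x|\le(1-\eta)a_m$.

We begin with confinement. For $x>1$ the standard one-band formula gives

$$(V_n-U_n)'(x)=\frac{\sqrt{x^2-1}}\pi\int_{-1}^1\frac{V_n'(x)-V_n'(t)}{x-t}\frac{dt}{\sqrt{1-t^2}}\ \ge\ \frac\pi4\sqrt{\frac{x-1}{x+1}},$$

where we kept only $t<0$. So $V_n-U_n\ge c_\delta|x|$ for $|x|\ge1+\delta$.

Fix $\epsilon>0$ and let $M_P$ be attained at $x_*$. Let $J\subset[-1,1]$ be an interval of small length $\eta$ ending at $x_*$. On the disc of radius $2\eta$ about $x_*$ we have $|P|\le e^{n\,o_\eta(1)}|P(x_*)|$. If $|P|\le e^{-\epsilon n}|P(x_*)|$ on half of $J$, that set has harmonic measure at least an absolute constant $c$, seen from $x_*$. The two-constants theorem would then give $0\le o_\eta(1)-c\epsilon$, which is false for small $\eta$.

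By periodicity, $h(a_nx)$ exceeds a fixed positive constant on three quarters of $J$ for large $n$. Therefore $\int_J|P|^\beta w_n\ge c_\epsilon e^{-2\beta\epsilon n}M_P^\beta$. Conditioning on all levels but one shows that, with $n$ or $n+1$ levels,

$$K(x)\le(n+1)\sup_P\frac{|P(x)|^\beta}{\int|P|^\beta w_n}.$$

For small $\epsilon$ it follows that the expected number of levels with $|x|>1+\delta$ is exponentially small. We may thus restrict the weight to $[-2,2]$, at an exponentially small cost in total variation. The same estimate holds after this restriction and after multiplication by $e^\varphi$. Since $\omega_z\le\rho$, the support hypothesis of Proposition 2 holds.

For flatness take $b_n=\beta V_n'$ and $d\mu_n^*=2\|h\|_\infty e^{-\beta nV_n}dx$ on $[-2,2]$. On $|x|\le1-2\eta$, monotonicity gives $V_n'(x+n^{-1/2})-V_n'(x-n^{-1/2})\le n^{-1/4}$ outside a set of measure $O(n^{-1/4})$. Since $a_n/n\to0$, the theorems of Lebesgue and Egorov on one period of $h$ now give (F1). We also discard the small set where $h(a_nx)$ is close to zero.

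Use the Christoffel bound with $m=\lfloor(1-\eta)n\rfloor$, noting that $a_m/a_n\ge m/n$. It supplies a polynomial $q_0$ of degree below $m$ with $q_0(x)=1$ and $\int q_0^2e^{-2nV_n}\le Ce^{-2nV_n(x)}/n$. Take $j_x$ of degree at most $\eta n/3$. Hölder's inequality gives $\int|j_xq_0|^\beta d\mu_n^*\le Ce^{-\beta nV_n(x)}/n$. Inequality (17), with $q_1=j_xq_0$ and $q_2=j_x$, yields (F2). Proposition 2 completes the proof. ∎

We now let $\beta>2$. The idea is that the number of levels to the left of a gap is an integer, so a set of gaps can pin the spectrum even when their total length is tiny. The threshold is the one familiar from pinning in dissipative systems and quantum wires [18].

*Proof of Theorem 4.* Let $\mathcal H$ be the completion of $C_c^\infty(-1,1)$ in the norm

$$\|v\|^2=\beta\,\mathcal E(v'dx)=\pi\beta\int_{\mathbb C_+}|\nabla v|^2,$$

where $v$ is extended harmonically. For a polynomial $f$, let $\psi_f\in\mathcal H$ represent the functional $v\mapsto\int fv'$. These vectors are dense, and $\|\psi_f\|^2=\mathcal C(f,f)$.

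Let $B$ be a union of $p+1$ closed intervals, obtained by removing $p$ gaps from $[-1,1]$. Let $\mathcal H_B$ consist of those $v$ that take a constant value $v_j$ on each gap, and let $\Pi$ be the projection onto it. Let $\Sigma$ be the Gram matrix of the functionals $v_j$ on $\mathcal H_B$, and let $\vartheta_j$ be the equilibrium mass of $B$ to the left of gap $j$.

We use the multi-band expansion of Borot and Guionnet [19, Theorems 1.4–1.6], with hard edges and a potential of order $1/n$. In our notation it gives the following. For polynomials $\varphi,f$ and the weight $e^\varphi1_B$, the variance of $X(f)$ equals, up to $o(1)$, that of $\langle v,\psi_f\rangle$. Here $v$ is the standard Gaussian field on $\mathcal H_B$ conditioned on $(v_j)\in\mathbb Z^p-n\vartheta-e$, and the vector $e$ does not depend on $n$ or $f$. Their Gaussian term is the component of $v$ with all $v_j=0$, and their theta function sums over the $v_j$.

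The $\vartheta_j$ are real-analytic in the gap endpoints. No nontrivial integer combination of them is constant, as one sees by shrinking the gaps to points. For generic endpoints, $1,\vartheta_1,\dots,\vartheta_p$ are therefore rationally independent, and $n\vartheta+e\to0$ modulo $\mathbb Z^p$ along a subsequence. By Poisson summation the variance then tends to $W_B(\psi_f)$, where

$$W_B(\psi)=\|\Pi\psi\|^2-4\pi^2\,\mathbb E\Big(\sum_jm_j(\Pi\psi)_j\Big)^2\tag{18}$$

and $m\in\mathbb Z^p$ has weight $\exp(-2\pi^2m^T\Sigma m)$. This quadratic form satisfies $0\le W_B(\psi)\le\|\psi\|^2$.

Build a Cantor set $F$ from $[-\frac14,\frac14]$ as follows. In coordinates where an interval is $[-1,1]$, replace it by $M$ intervals of half-length $r=1/(8M)$, centred at $x_i=-\frac12+(i-\frac12)/M$. Each generation keeps one eighth of the length, so $|F|=0$. Let the gaps of $B_k$ be slight, generic, open enlargements of the intervals of generation $k$. We claim that for large $M$

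$$\limsup_{k\to\infty}\ \mathbb E\Big(\sum_jm_j\Big)^2>0 .\tag{19}$$

Erect a half-disc in $\mathbb C_+$ on each interval $I$ of the construction, and let $\bar v_I$ be the mean of $v$ over its semicircle. Let $\Omega$ be the half-disc on $I$ minus the half-discs on its children $I_i$. For $y\in\mathbb R^M$, let $Q(y)$ be the best constant in

$$\Big(\sum_iy_i(\bar v_{I_i}-\bar v_I)\Big)^2\le Q(y)\int_\Omega|\nabla v|^2 .$$

This is a positive definite quadratic form, independent of $I$. For the coordinate vectors $\mathbf e_i$,

$$Q(\mathbf e_i)\le(1+o(1))\,\pi^{-1}\log M\qquad(M\to\infty).\tag{20}$$

Indeed, modify $\Phi=\pi^{-1}\arg(\zeta-x_i)$ by a cutoff within distance $2r$ of each other centre $x_l$, so that it equals $\Phi(x_l)$ on that child's half-disc. Its energy in $\Omega$ is at most $\pi^{-1}\log(1/r)+C+C\sum_lr^2|x_l-x_i|^{-2}=\pi^{-1}\log M+O(1)$. By Stokes' formula, $\int_\Omega\nabla v\cdot\nabla^\perp\Phi$ is, up to sign, the difference between $\bar v_{I_i}$ and a mean of $v$ with bounded density on the outer semicircle. The latter differs from $\bar v_I$ by at most $C\|\nabla v\|_{L^2(\Omega)}$, by the trace inequality in $\frac34<|\zeta|<1$. This proves (20).

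Since $\beta>2$, we can fix $M$ so large that

$$\sum_{i=1}^Me^{-(2\pi/\beta)Q(\mathbf e_i)}\ge M^{1-2/\beta-o(1)}\ge2 .\tag{21}$$

Let $m_I$ be the sum of the $m_j$ over the gaps descending from $I$. Expand each $v_j$ as a telescoping sum of the means $\bar v_I$ along its ancestors. At the last generation use the trace inequality in the half-disc. At the root use that $v=0$ on $\mathbb R\setminus[-1,1]$. All the regions involved are disjoint, so the Cauchy–Schwarz inequality gives

$$2\pi^2m^T\Sigma m\le C\sum_jm_j^2+\frac{2\pi}\beta\sum_IQ(m_{I_1},\dots,m_{I_M})+C\Big(\sum_jm_j\Big)^2,\tag{22}$$

where $I$ runs over the generations below $k$.

For a centred lattice Gaussian, increasing the quadratic form decreases the second moment of every linear functional [20]. Indeed, the squares of two linear functionals have nonnegative covariance. This follows by taking independent copies $m,m'$ and noting that $m+m'$ and $m-m'$ are independent and identically distributed given their common class modulo $2$. So it suffices to prove (19) for the form on the right of (22).

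For that form, omit the last term, and let $A_k(q)$ be the partition function restricted to $\sum m_j=q$. Then

$$A_{k+1}(q)=\sum_{y_1+\dots+y_M=q}e^{-(2\pi/\beta)Q(y)}\prod_iA_k(y_i).$$

The ratios $t_k(q)=A_k(q)/A_k(0)$ lie in $(0,1]$, by Poisson summation. If (19) failed, then $t_k(q)\to0$ for each $q\ne0$, and dominated convergence would give $A_{k+1}(0)/A_k(0)^M\to1$. But (21) gives $A_{k+1}(1)/A_k(0)^M\ge2t_k(1)$. Then $t_{k+1}(1)\ge(2-o(1))\,t_k(1)$, a contradiction. This proves (19).

Take $\psi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. By (18) and (19), $\|\psi\|^2-W_{B_k}(\psi)$ stays above a positive constant for infinitely many $k$. Approximating $\psi$ by some $\psi_f$, we obtain one polynomial $f$ and one $c>0$ with $W_{B_k}(\psi_f)\le\mathcal C(f,f)-3c$ for these $k$. Pass to a subsequence, again written $B_k$, that increases to $[-1,1]\setminus F$.

It remains to combine these weights into one. Start with $\varphi_0=0$ and $\epsilon_0=1$. Given the polynomial $\varphi_{k-1}$, choose $n_k\ge k$ for which the weight $e^{\varphi_{k-1}}1_{B_k}$ gives variance at most $\mathcal C(f,f)-2c$. At fixed $n_k$ the variance is continuous in the weight in $L^1$. Choose $\epsilon_k\le\epsilon_{k-1}/2$ so that a change of at most $100\epsilon_k$ in $L^1$ alters it by at most $c$.

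Approximate $\varphi_{k-1}-N\operatorname{dist}(\cdot,B_k)$, with $N$ large, by a polynomial $\varphi_k$ such that:

- $\varphi_k\le\varphi_{k-1}+\epsilon_k$ on $[-1,1]$;
- $|\varphi_k-\varphi_{k-1}|\le\epsilon_k$ on $B_k$;
- $e^{\varphi_k}\le\epsilon_k$ on $F$, and its integral over the gaps is at most $\epsilon_k$.

The functions $e^{\varphi_k}$ converge locally uniformly off $F$ to a positive function $w$. Set $w=0$ on $F$. Since $w\le e^{1+\varphi_k}$ for every $k$, the function $w$ is continuous. Also $\|w-e^{\varphi_{k-1}}1_{B_k}\|_{L^1}\le100\epsilon_k$. So $\operatorname{Var}X(f)\le\mathcal C(f,f)-c$ at every $n=n_k$. By Fatou's lemma this also excludes convergence in law to $N(0,\mathcal C(f,f))$. ∎

In summary, positivity of the weight almost everywhere on an interval forces the universal global correlations exactly when $\beta\le2$. It therefore does so for orthogonal and unitary ensembles, but not for symplectic ones. In the universal range the result extends to Freud and Erdős potentials of the class $\mathcal F(C^2)$ with a bounded, periodic, almost everywhere positive factor, and the response to a continuous change of weight is given by the Szegő function. The place of orthogonal polynomials in the proof is taken by the positivity of the screening cloud and the three-point inequality (6).
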